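# Shortcuts with shared control knobs in ligand-binding networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterdiabatic (CD) driving keeps a stochastic system in its instantaneous stationary state while external conditions change at finite speed. The general solution for an $N$-state Markov network tunes $N-1$ edges independently, but one chemical species can act on many transitions. We ask how many such knobs are needed when rates depend linearly on the knobs and the couplings can be designed freely. The target is the equilibrium of a receptor that binds $d$ kinds of ligand, one molecule at a time. Suppose each ligand has its own capacity, the largest being $n_{\max}$, and there is one state per combination of occupancies. Then $O(\sqrt N+n_{\max})$ knobs drive every protocol exactly, at any speed. For generic binding energies and an exponential ramp with incommensurate rates, the minimum is $\Theta(\sqrt{N/d}+n_{\max})$. If the ligands instead compete for $n$ common sites, the minimum is equivalent, up to polynomials that also involve $d$ and $n$, to the determinantal complexity of the partition function. An explicit family of receptors can therefore be driven by polynomially many knobs if and only if Valiant's permanent-versus-determinant conjecture is false. We also prove a lower bound for controllers that satisfy the CD equation only approximately.

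---

Receptors and promoters read their surroundings by binding ligands. The number of binding states grows quickly with the number of sites and ligand species, while the number of concentrations that a cell or an experimentalist can vary stays small. When the ligand concentrations change rapidly, the distribution over states lags behind equilibrium. How many independent concentrations does it take to remove this lag?

Counterdiabatic (CD) driving originated in quantum control [1,2] and entered biology through the steering of evolving populations [3]. Ilker *et al.* [4] solved the CD problem for general Markov networks in terms of spanning trees. They showed that global control of $N$ states along arbitrary targets requires $N-1$ controllable edges, and found the same minimal condition for stationary targets. They also noted that several edges may depend on a single parameter, but did not determine how many parameters are needed.

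Related work covers the two extremes. Complete control of an energy landscape uses $N-1$ parameters [5], and the recent rank-one CD generator of Ref. [6] couples all pairs of states through a time-dependent $N$-component vector. Systems of independent subunits, by contrast, remain on low-dimensional product manifolds [7,8]. To our knowledge, the number of parameters needed for general cooperative networks has not been determined, even in order of magnitude.

Here we count knobs in place of edges. A knob is a concentration that enters any set of rates linearly, with fixed couplings of our choice. For arbitrary targets, $N-1$ knobs remain necessary. For equilibrium targets of multi-ligand receptors, the number can fall to about $\sqrt N$, and generically no further. The reason is that a controller must in effect compute the partition function. Its couplings can be assembled into a determinant, of about the same size as the number of knobs, that vanishes wherever the partition function does.

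The square root has an algebraic precedent. Boralevi *et al.* [9] showed that uniform determinantal representations of degree-$n$ polynomials in a fixed number $d\ge2$ of variables have size $\Theta(n^{d/2})$. Our tree construction shares with theirs the idea of splitting each monomial into two factors, and the parameter count is standard in algebraic complexity [10]. What is new is the passage, in both directions, between such representations and controllers of a master equation.

*Outline:* Sec. I defines the problem and constructs controllers. Sec. II derives the lower bounds and the equivalence with determinantal complexity. Sec. III applies the results to model receptors, and Sec. IV discusses their scope.

## I. General theory of counterdiabatic driving with shared knobs

### A. Setting up the driving problem

*1. Binding networks.* Consider a connected graph of $N$ states and $d$ ligands with concentrations $z=(z_1,\dots,z_d)$, $z_j>0$. State $i$ has an occupancy vector $x(i)\in\mathbb Z_{\ge0}^d$, and at least one state is empty. Along an edge, the occupancy changes by zero or by a unit vector $\pm e_j$. A *rate matrix* has zero column sums and non-negative off-diagonal entries supported on the edges. The original dynamics has the rate matrix

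$$\Omega(z)=A+\sum_{j=1}^d z_jB_j, \tag{1}$$

where $B_j$ describes binding of ligand $j$ and $A$ describes all other transitions. Every edge has positive rates in both directions, and detailed balance holds with respect to

$$\rho_i(z)=\frac{w_i\,z^{x(i)}}{Z(z)},\qquad Z(z)=\sum_i w_i\,z^{x(i)}. \tag{2}$$

Here $w_i>0$ and $z^x=\prod_jz_j^{x_j}$. The partition function $Z$ is the *binding polynomial*, and $n$ denotes its degree. We call such a system a *binding network*.

Two families will be used for constructions. Each has one state per occupancy vector and all edges $x\leftrightarrow x+e_j$.

- A *box network* has the states $0\le x_j\le n_j$, with each $n_j\ge1$. Thus $N=\prod_j(n_j+1)$, and we write $n_{\max}=\max_jn_j$. The case in which all $n_j=1$ describes $d$ sites with distinct ligands and arbitrary interactions.
- A *competitive network* has the states with $|x|\equiv\sum_jx_j\le n$.

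*2. Controllers.* A controller with $m$ knobs is a list of fixed rate matrices $\Omega_0,\dots,\Omega_m$. It *drives* a continuously differentiable protocol $z(t)$, $0\le t\le\tau$, if there are concentrations $u_a(t)\ge0$ such that

$$\partial_t\boldsymbol\rho(z(t))=\widetilde\Omega(u(t))\,\boldsymbol\rho(z(t)),\qquad \widetilde\Omega(u)=\Omega_0+\sum_{a=1}^m u_a\Omega_a. \tag{3}$$

If the ligands themselves are varied, they count among the knobs. As in Ref. [4], $\widetilde\Omega$ need not satisfy detailed balance. Writing $\lambda_j=\ln z_j$, we have

$$\partial_t\rho_i=\big(x(i)\cdot\dot\lambda-\mu\big)\rho_i,\qquad \mu=\partial_t\ln Z. \tag{4}$$

A *ramp* is a protocol $z_j(t)=z_j(0)e^{\alpha_jt}$. It is *incommensurate* if $\alpha_1,\dots,\alpha_d$ are linearly independent over the rationals, as is true for almost every $\alpha$.

At any fixed distribution $\boldsymbol p$, the available velocities $\widetilde\Omega(u)\boldsymbol p$ lie in an affine space of dimension at most $m$. Following arbitrary non-stationary targets therefore requires $m\ge N-1$. Any saving must exploit the form of Eq. (2).

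### B. From signed rates to concentrations

Positivity can be dealt with once and for all. A *signed rate matrix* is a rate matrix without the sign constraint. Suppose we have $s$ fixed signed rate matrices $K_a$ and, for each protocol of interest, real functions $f_a(t)$ with

$$\partial_t\boldsymbol\rho=\sum_{a=1}^sf_a(t)K_a\boldsymbol\rho. \tag{5}$$

The matrix $H=A+\sum_jB_j$ is positive on every directed edge. For a large constant $\theta$, the matrices $\theta H+K_a$ and $\theta H-\sum_aK_a$ are therefore rate matrices. Give them the concentrations $f_a+g$ and $g$, respectively, where $g=(1+\sum_af_a^2)^{1/2}$. Together they contribute

$$\sum_af_aK_a+hH,\qquad h=\theta\Big(\sum_af_a+(s+1)g\Big)>0.$$

Set $\Omega_0=A$ and $\Gamma=(1+h)(1+\sum_j1/z_j)$. Add the knob $A$ at concentration $\Gamma-1-h$, and the knobs $B_j$ at concentrations $\Gamma z_j-h$. All concentrations are positive, and

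$$\widetilde\Omega=\Gamma\,\Omega(z)+\sum_af_aK_a.$$

Since $\Omega(z)\boldsymbol\rho=0$, Eq. (3) holds. A solution of Eq. (5) thus gives a controller with

$$m=s+d+2 \tag{6}$$

knobs, with no restriction on the speed of driving.

### C. Graphical solution for box networks

Choose a spanning tree rooted at the empty state. Let $T_x$ consist of $x$ and its descendants. Give the transition from $x$ to its parent the signed rate

$$\kappa_x=-\frac1{\rho_x}\sum_{y\in T_x}\partial_t\rho_y. \tag{7}$$

The inflow minus the outflow at each state $x$ is then $\partial_t\rho_x$. These are the spanning tree currents of Ref. [4]. To put them in the form of Eq. (5), we need $s$ functions whose constant linear combinations include all the $\kappa_x$. By Eq. (4),

$$\kappa_x=-\sum_{\delta\in T_x-x}\frac{w_{x+\delta}}{w_x}\Big[z^\delta(\delta\cdot\dot\lambda-\mu)+(x\cdot\dot\lambda)\,z^\delta\Big]. \tag{8}$$

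The functions in Eq. (8) are indexed by the displacement $\delta$. Subtrees of the same shape can therefore share knobs, however different their weights.

Suppose $\dot\lambda$ stays in a fixed subspace of dimension $q\ge1$. Then $x\cdot\dot\lambda$ is a constant combination of the $q$ coordinates of $\dot\lambda$ in that subspace. Suppose also that $T_x-x$ lies in a fixed set $F$ for all but $N_b$ non-root states. Each $\delta\in F$ contributes $q+1$ functions, and each exceptional state contributes one, so

$$s\le(q+1)|F|+N_b. \tag{9}$$

As an illustration, take two ligands with $\ell$ sites each and let the tree be a comb, with its spine along the $x_1$ axis. Then $|F|=\ell+1$, $N_b=\ell$ and $q=2$. All protocols can be driven with $4\ell+7$ knobs, whereas $N-1=\ell^2+2\ell$.

For a general box, Appendix A constructs a tree for which the right-hand side of Eq. (9) is at most $50\sqrt{qN/d}+n_{\max}$. Equation (6) now gives our first result.

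**Theorem 1 (sufficient number of knobs).** *For every box network and every subspace of dimension $q\ge1$, there is a controller with*

$$m\le50\sqrt{qN/d}+n_{\max}+d+2 \tag{10}$$

*that drives all protocols with $\dot\lambda$ in that subspace. In particular, $O(\sqrt N+n_{\max})$ knobs suffice for all protocols.*

For the last statement, take $q=d$ and note that $N\ge2^d$ implies $d\le2\sqrt{N/d}$.

## II. Limits on the number of knobs

The lower bounds in this section do not use the signs of the concentrations or couplings. They also allow arbitrary cycle currents.

### A. Extracting a determinant from a controller

Let a controller drive an incommensurate ramp in any binding network. Define the $N\times(m+1)$ matrix

$$P_{ia}(z)=\frac{(\Omega_a\boldsymbol\rho)_i}{\rho_i}=\sum_l(\Omega_a)_{il}\frac{w_l}{w_i}\,z^{x(l)-x(i)}. \tag{11}$$

Because ligands bind one at a time, every entry lies in the space

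$$\mathcal L=\operatorname{span}\{1,z_1^{\pm1},\dots,z_d^{\pm1}\},\qquad\dim\mathcal L=2d+1.$$

Conservation of probability gives $\boldsymbol\rho^TP=0$ identically in $z$. Put $u_0=1$ and $v_i=\alpha\cdot x(i)$, and let $\mathbf 1$ be the vector of ones. Equations (3) and (4) become

$$P(z(t))\,\boldsymbol u(t)+\mu\,\mathbf 1=\boldsymbol v,\qquad \mu=\frac{\partial_\alpha Z}{Z},\qquad\partial_\alpha=\sum_j\alpha_jz_j\frac{\partial}{\partial z_j}. \tag{12}$$

We now regard $\mu$ as an unknown and show that a few rows of this system determine it.

Let $k\le m+1$ be the rank of $P$ over the field of rational functions, and let $P'$ consist of $k$ independent columns. Since $\boldsymbol\rho^TP'=0$ and $\boldsymbol\rho^T\mathbf 1=1$, the matrix $[P'\,|\,\mathbf 1]$ has rank $k+1$. Choose a set $I$ of $k+1$ rows such that

$$D(z)=\det[P'\,|\,\mathbf 1]_I\not\equiv0,$$

and put $D'(z)=\det[P'\,|\,\boldsymbol v]_I$. Subtracting one row from the others and expanding along the last column shows that $\pm D$ is a $k\times k$ determinant with entries in $\mathcal L$. An identity block pads it to size $m+1$.

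Along an incommensurate ramp, distinct monomials are real exponentials with distinct exponents. A nonzero Laurent polynomial therefore vanishes at only finitely many times. Whenever $D(z(t))\ne0$, the columns of $P'(z(t))$ span the range of $P(z(t))$, and Cramer's rule applied to Eq. (12) gives $\mu D=D'$. This happens at infinitely many times, so

$$D\,\partial_\alpha Z=D'Z \tag{13}$$

holds identically in $z$.

Let $\varphi$ be an irreducible factor of $Z$, and write $Z=\varphi^\nu Y$ with $\varphi\nmid Y$. Since $\varphi(0)\ne0$, it is coprime to all monomials and remains prime among Laurent polynomials. Dividing Eq. (13) by $\varphi^{\nu-1}$ shows that $\varphi$ divides $DY\partial_\alpha\varphi$.

If $\varphi$ divided $\partial_\alpha\varphi$, comparing degrees would give $\partial_\alpha\varphi=c\varphi$ for a constant $c$. Evaluation at $z=0$ would give $c=0$. Every monomial $z^x$ of $\varphi$ would then satisfy $\alpha\cdot x=0$, making $\varphi$ constant. Hence $\varphi$ divides $D$.

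**Theorem 2 (determinant condition).** *Suppose $m$ knobs drive an incommensurate ramp in a binding network. Then there is an $(m+1)\times(m+1)$ matrix with entries in $\mathcal L$ whose determinant is nonzero and is divisible, as a Laurent polynomial, by every irreducible factor of $Z$.*

Define the *width* of a Laurent polynomial in $z_j$ as its highest exponent of $z_j$ minus its lowest. Widths add under multiplication, and the determinant has width at most $2(m+1)$. If $R$ is the product of the distinct irreducible factors of $Z$, it follows that

$$m\ge\tfrac12\deg_{z_j}R-1\qquad\text{for each }j. \tag{14}$$

### B. Generic binding energies

Consider box networks, normalized by $Z(0)=1$, so that $Z$ has $N-1$ free coefficients. A matrix $\mathcal M$ as in Theorem 2 has $(2d+1)(m+1)^2$ real parameters. The theorem implies that $Z$ divides the nonzero polynomial

$$\big[(z_1\cdots z_d)^{m+1}\det\mathcal M\big]^n.$$

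The quotient has bounded degree, so the pairs $(\mathcal M,Z)$ with this property form a semialgebraic set. Each $\mathcal M$ belongs to finitely many pairs, by unique factorization. The set therefore has dimension at most $(2d+1)(m+1)^2$, and so does its projection onto the coefficients of $Z$ [11]. If this dimension is below $N-1$, the projection has measure zero.

In addition, for almost all weights the restriction of $Z$ to the $z_j$ axis has $n_j$ distinct zeros. Then $\deg_{z_j}R=n_j$ in Eq. (14). We combine these two bounds with the case $q=1$ of Theorem 1.

**Theorem 3 (square-root law).** *Fix a box. For almost all weights and every incommensurate ramp, the minimum number $m_*$ of knobs satisfies*

$$\max\left\{\sqrt{\frac{N-1}{2d+1}},\ \frac{n_{\max}}2\right\}-1\ \le\ m_*\ \le\ 50\sqrt{\frac Nd}+n_{\max}+d+2. \tag{15}$$

*Thus $m_*=\Theta(\sqrt{N/d}+n_{\max})$ as $N\to\infty$, with constants independent of $d$ and of the shape of the box.*

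For $d$ sites with distinct ligands, this is $\Theta(\sqrt{N/\log N})$. For a fixed number $d\ge2$ of ligands with equal capacities it is $\Theta(\sqrt N)$, and by Theorem 1 the same order suffices for all protocols at once.

### C. Equivalence with determinantal complexity

Particular receptors can be much easier to drive than generic ones. The *determinantal complexity* $\operatorname{dc}(Z)$ is the smallest size of a matrix with real affine-linear entries and determinant $Z$.

It is convenient to work with *algebraic branching programs*. Such a program is a directed acyclic graph with affine-linear edge labels. It computes the sum, over all source-to-sink paths, of the product of the labels. Its size is its number of nodes. We use two known facts.

1. The minimum program size of a polynomial and its determinantal complexity are bounded by polynomials in each other [12,13].
2. In characteristic zero, every factor of a nonzero polynomial in $d$ variables with a program of size $S$ has a program of size polynomial in $S$ and $d$ [14].

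*1. From a controller to a program.* Multiply every entry of the matrix in Theorem 2 by $z_1\cdots z_d$. Each entry becomes a sum of at most $2d+1$ monomials of degree at most $d+1$. Substituting these into a program for the determinant gives a program of size polynomial in $m$ and $d$. By fact 2, each irreducible factor of $Z$ also has such a program. Joining at most $n$ of them in series computes $Z$.

*2. From a program to a controller.* Consider a competitive network whose binding polynomial has a program of size $S$. Write its nilpotent adjacency matrix as $W_0+W_1(z)$, with $W_1$ homogeneous and linear. Then $Z$ is the source–sink entry of $(I-W_0-W_1(z))^{-1}$. Expanding in $M(z)=(I-W_0)^{-1}W_1(z)\equiv\sum_jz_jM_j$ gives

$$Z(z)=\sum_{p=0}^n\boldsymbol b^TM(z)^p\boldsymbol c$$

for constant vectors $\boldsymbol b,\boldsymbol c\in\mathbb R^S$. Higher terms vanish because they are homogeneous of degree greater than $n$. Telescoping each difference $M(y)^p-M(z)^p$ yields

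$$Z(y)-Z(z)=\sum_{k=0}^{n-1}\boldsymbol b^TM(y)^kM(y-z)\,\boldsymbol f_k(z),\qquad\boldsymbol f_k=\sum_{l=0}^{n-1-k}M(z)^l\boldsymbol c. \tag{16}$$

Write $\boldsymbol b^TM(y)^k=\sum_{|x|=k}y^x\boldsymbol b_x^T$. Substitute $y_j=\zeta_jz_j$, with dummy variables $\zeta_j$, and divide by $Z(z)$:

$$\sum_x\rho_x\zeta^x-1=\sum_{|x|<n}\sum_j\big(\zeta^{x+e_j}-\zeta^x\big)\Psi_{xj},\qquad\Psi_{xj}=\frac{\rho_{x+e_j}}{w_{x+e_j}}\,\boldsymbol b_x^TM_j\boldsymbol f_{|x|}. \tag{17}$$

Differentiate in time and compare coefficients of $\zeta$. This shows that the currents $\partial_t\Psi_{xj}$ from $x$ to $x+e_j$ produce exactly $\partial_t\boldsymbol\rho$. All these edges belong to the network, because $|x|<n$. We realize each current by giving the transition $x+e_j\to x$ the signed rate

$$-\frac{\partial_t\Psi_{xj}}{\rho_{x+e_j}}=-\frac{\boldsymbol b_x^TM_j}{w_{x+e_j}}\Big[\big((x+e_j)\cdot\dot\lambda\big)\boldsymbol f_{|x|}+(\partial_t-\mu)\boldsymbol f_{|x|}\Big]. \tag{18}$$

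Every such rate is a constant combination of the components of $\dot\lambda_l\boldsymbol f_k$ and $(\partial_t-\mu)\boldsymbol f_k$. There are $(d+1)nS$ of these functions. By Eq. (6), $(d+1)nS+d+2$ knobs drive all protocols.

**Theorem 4 (complexity of driving).** *There is an absolute constant $C$ such that:*

*(a) If $m$ knobs drive one incommensurate ramp in a binding network, then $\operatorname{dc}(Z)\le(m+d+n)^C$.*

*(b) Every competitive network has a controller with at most $(\operatorname{dc}(Z)+d+n)^C$ knobs that drives all protocols.*

For competitive networks, the number of knobs is thus fixed up to a polynomial by an equilibrium quantity. Driving one incommensurate ramp is, in the same sense, as hard as driving every protocol.

### D. Approximate solutions of the driving equation

The lower bounds so far use exact identities. A lower bound survives when errors are allowed, even if the weights take only two values.

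Take the box $\{0,1\}^d$ with $d\ge2$, and write states as $(x_1,y)$. For each function $\sigma:\{0,1\}^{d-1}\to\{\pm1\}$, use the weights

$$w_{(x_1,y)}=2+(2x_1-1)\sigma(y)\in\{1,3\}. \tag{19}$$

Call a controller *$\epsilon$-accurate* if, for each $z\in[1/(4d),4d]^d$, there is a $u$ with

$$\Big|\big(\widetilde\Omega(u)\boldsymbol\rho-z_1\partial_{z_1}\boldsymbol\rho\big)_x\Big|\le\epsilon\,\rho_x\qquad\text{for all }x. \tag{20}$$

This bounds the relative residual of Eq. (3) when ligand 1 is ramped at unit rate and the other ligands are held fixed. Measuring error by a residual is in the spirit of variational CD driving [15]. Appendix B proves the following.

**Theorem 5 (approximate driving).** *Fix $d\ge2$ and $\epsilon>0$, and let $N=2^d$. For all but a fraction $2^{-N/4}$ of the weights in Eq. (19), every $\epsilon$-accurate controller satisfies*

$$(2d+1)(m+1)+1>\min\left\{\frac1{128\,\epsilon^2},\ \sqrt{\frac N{4d}}\right\}. \tag{21}$$

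Up to powers of $\log N$, the square-root barrier therefore persists at residuals as large as $N^{-1/4}$.

## III. Driving in model binding networks

### A. Single-ligand receptors

For $d=1$, let $r$ be the number of distinct complex zeros of $Z$. Equation (14) gives $m\ge r/2-1$ for any nonconstant ramp, whatever internal conformations the receptor has.

This is sharp up to an additive constant for the sequential binding chain with states $0,\dots,n$. Put $Z_k=\sum_{l\le k}w_lz^l$. The required current from $k$ to $k+1$ is $J_k=-\partial_t(Z_k/Z)$, so

$$\frac{J_k}{\rho_k}=\dot\lambda\;\frac{Z_k\,zZ'/Z-zZ_k'}{w_kz^k}.$$

The fraction on the right is bounded at infinity and has at most simple poles at the zeros of $Z$. It vanishes at $z=0$, because $Z_k/Z=1+O(z^{k+1})$. It therefore equals $zp_k(z)/R(z)$ for a polynomial $p_k$ of degree less than $r$.

Write $p_k=\sum_l(c_{kl}+c'_{kl}z)z^{2l}$ and use $z\rho_k=(w_k/w_{k+1})\rho_{k+1}$. Then

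$$J_k=\sum_{l=0}^{\lceil r/2\rceil-1}\frac{\dot\lambda\,z^{2l+1}}{R(z)}\Big(c_{kl}\,\rho_k+c'_{kl}\frac{w_k}{w_{k+1}}\,\rho_{k+1}\Big).$$

This has the form of Eq. (5), with each function acting on both directions of the edges. For one nonconstant ramp, or for all protocols, the minimum on the chain satisfies

$$r/2-1\le m_*\le\lceil r/2\rceil+3. \tag{22}$$

Identical independent sites have $r=1$. The Monod–Wyman–Changeux model [16] has $Z=(1+z)^n+L(1+cz)^n$, with $L>0$ and $0<c<1$. Its zeros solve $[(1+z)/(1+cz)]^n=-L$, so $r=n$. This receptor needs at least $n/2-1$ knobs, although its equilibrium is described by only a few parameters.

### B. Multi-ligand receptors

Consider a row of $d$ sites, such as operators on DNA, each with its own ligand and interacting only with its neighbors. Let the parent of a state be obtained by emptying its last occupied site $j$. Then $\sum_{y\in T_x}\rho_y=\rho_xg_j(z)$, where $g_j$ depends on $x$ only through $j$. Equation (7) gives

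$$\kappa_x=-(x\cdot\dot\lambda)g_j-(\partial_t-\mu)g_j.$$

Thus $s\le d(d+1)$, and $d^2+2d+2$ knobs drive all protocols on the $2^d$ states.

Pairwise exclusion can be much harder. Take two sets of $n$ sites and, for each pair $(i,j)$, a ligand that bridges site $i$ of the first set to site $j$ of the second. Each site holds at most one bridge, and all weights are one. The states are partial matchings, and the degree-$n$ part of $Z$ is the permanent $\operatorname{per}(z_{ij})$.

In the notation of Sec. II C, this part is $\boldsymbol b^TM(z)^n\boldsymbol c$, which has a program of size $O(nS)$. Valiant's conjecture [12], over the reals, states that $\operatorname{dc}(\operatorname{per})$ is not polynomially bounded in $n$. If it holds, Theorem 4(a) shows that polynomially many knobs cannot drive incommensurate ramps in these networks.

To obtain an equivalence, take the competitive network with $d=n^2$ and

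$$Z_n=\Big(1+\sum_{i,j}z_{ij}\Big)^n+\operatorname{per}(z_{ij}). \tag{23}$$

All its weights are positive. The first term has a program of size $O(n)$, so the minimum program sizes of $Z_n$ and the permanent differ by $O(n)$. Both parts of Theorem 4 apply.

**Corollary.** *The receptors in Eq. (23) have controllers with polynomially many knobs for all protocols if and only if Valiant's conjecture over the reals is false.*

## IV. Concluding remarks

The spanning criterion of Ref. [4] concerns which edges must be influenced, and our controllers satisfy it. Counting knobs reveals a distinction that counting edges does not. Arbitrary targets require $N-1$ knobs, whereas the equilibrium targets of a box network require $O(\sqrt N+n_{\max})$. Theorem 3 shows that no choice of couplings or cycle currents improves the order of our construction for generic weights and incommensurate ramps.

The upper bounds require designed couplings, control of both binding and unbinding, and possibly very large rates. We do not claim that suitable molecules exist. The lower bounds remain valid under any additional restriction on couplings or rates. They concern the CD equation and its residual. If only a small tracking error is required and rates are unlimited, one can instead accelerate the original dynamics toward the adiabatic limit.

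Several questions remain. For a single controller that handles all protocols, our bounds differ by a factor of order at most $\sqrt d\le\sqrt{\log_2N}$. We have proved Theorem 4(b) only for competitive networks, since on a box the currents of Eq. (17) may leave the state space. It would also be useful to treat nonequilibrium stationary targets, and to learn how much dissipation is needed to operate near the minimum number of knobs.

## Appendix A: Details of the spanning tree construction

We tile the box with identical bricks and connect them by a sparse backbone. The backbone uses a Hamming code, a device familiar from Lupanov's synthesis of switching networks [17].

**Bricks.** Order the side lengths $L_j=n_j+1$ so that $L_1\le\dots\le L_d$. Set

$$\gamma=\sqrt{\frac{2N}{(q+1)d}}.$$

Since $1\le(q+1)d/2\le2^d\le N$, we have $1\le\gamma\le\sqrt N$. Let $k\ge1$ be the smallest index for which $V=L_{k+1}\cdots L_d\le\gamma$, and put $h=\lfloor\gamma/V\rfloor$. Then

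$$1\le h<L_k,\qquad\gamma/2<hV\le\gamma,\qquad k\ge d/2. \tag{A1}$$

The first relation uses $L_kV>\gamma$. The last follows from $N^{(d-k)/d}\le V\le\sqrt N$. Define

$$F=\{0\}^{k-1}\times\{0,\dots,h-1\}\times\prod_{j>k}\{0,\dots,n_j\},\qquad|F|=hV.$$

Let $\mathcal B$ be the box formed by the first $k-1$ coordinates. A *corner* is a state $(a,lh,0)$ with $a\in\mathcal B$ and $l$ an integer. The translates of $F$ by the corners, cut off at the boundary, partition the states into *bricks*. The corners form $\lceil L_k/h\rceil\le2L_k/h$ copies of $\mathcal B$.

**A sparse connected subset of $\mathcal B$.** Choose $p$ with $2^p\le k<2^{p+1}$. Assign the distinct nonzero vectors $\xi_j\in\mathbb F_2^p$ to the first $2^p-1$ coordinates, and color $a$ by $\sum_ja_j\xi_j$. A step in direction $j$ adds $\xi_j$ to the color. Each color class is therefore *dominating*: every point belongs to it or is adjacent to it. The smallest class has fewer than $2|\mathcal B|/k$ points.

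If a dominating set in a connected graph is disconnected, two of its components lie within distance three, and adding at most two vertices joins them [18]. Repeating this and then adding the origin gives a connected dominating set $\mathcal C$ that contains $0$ and has $|\mathcal C|\le6|\mathcal B|/k$.

**The tree.** Assign parents as follows.

1. An axis state $(0,x_k,0)$ with $x_k\ge1$ has parent $(0,x_k-1,0)$.
2. Within each copy of $\mathcal C$, follow a spanning tree rooted on the axis.
3. Every other corner has as its parent an adjacent corner in a copy of $\mathcal C$, with the same $x_k$.
4. Every remaining state has a parent in its own brick, obtained by lowering one coordinate.

The *backbone* consists of the axis and the copies of $\mathcal C$. Parents of backbone states lie on the backbone, and every parent edge that leaves a brick ends on the backbone. If $x$ is off the backbone, $T_x$ therefore lies in the brick of $x$, and all its edges come from rule 4. Hence $T_x-x\subseteq F$.

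Using $|\mathcal B|=N/(L_kV)$ and Eq. (A1), the number of non-root backbone states satisfies

$$N_b\le n_k+\frac{2L_k}h\cdot\frac{6|\mathcal B|}k\le n_{\max}+\frac{48N}{d\gamma}=n_{\max}+24(q+1)\gamma.$$

Thus $(q+1)|F|+N_b\le25(q+1)\gamma+n_{\max}\le50\sqrt{qN/d}+n_{\max}$, as required.

## Appendix B: Derivation of the bound for approximate driving

We use two published results.

- *Kiefer–Wolfowitz* [19]. For finitely many vectors $\boldsymbol a_x\in\mathbb R^\Lambda$, there are probabilities $\pi_x$ such that $(\boldsymbol a_x\cdot\boldsymbol\phi)^2\le\Lambda\sum_{x'}\pi_{x'}(\boldsymbol a_{x'}\cdot\boldsymbol\phi)^2$ for all $x$ and $\boldsymbol\phi$.
- *Warren* [20]. If $K\ge p$, then $K$ real polynomials of degree at most $\delta$ in $p$ variables realize at most $(4e\delta K/p)^p$ sign vectors in $\{\pm1\}^K$.

Put $\Lambda=(2d+1)(m+1)+1$. Fix the largest $m\ge0$ that violates Eq. (21); if there is none, there is nothing to prove. Smaller controllers can be padded with zero matrices, so it suffices to count the functions $\sigma$ that admit an $\epsilon$-accurate controller with this $m$.

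**Test concentrations.** For each $y^*\in\{0,1\}^{d-1}$, set $z_1=1$. Set each remaining $z_j$ to $4d$ or $1/(4d)$, according as the corresponding bit of $y^*$ is 1 or 0. By Eq. (19), the bits of $y$ are then independent, and

$$\Pr(y\ne y^*)\le\frac{d-1}{4d+1}<\frac14.$$

The mean occupancy is $\mu=\langle x_1\rangle=\frac12+\frac14\langle\sigma\rangle$, so

$$\sigma(y^*)\big(\mu-\tfrac12\big)>\tfrac18. \tag{B1}$$

**Compressing the controller.** For a trial value $\nu$, define

$$r_x=\sum_{a=0}^mP_{xa}(z)u_a-x_1+\nu,\qquad u_0=1.$$

Equation (20) says that $|r_x|\le\epsilon$ for some $u$ and $\nu=\mu$. For every $u$ and $\nu$, conservation of probability gives

$$\sum_x\rho_xr_x=\nu-\mu. \tag{B2}$$

Let $\boldsymbol\phi\in\mathbb R^\Lambda$ list $\nu$ and all the quantities $u_a$ and $u_az_j^{\pm1}$, $0\le a\le m$. By Eq. (11), $r_x=\boldsymbol a_x\cdot\boldsymbol\phi$ for constant vectors $\boldsymbol a_x$. Using the Kiefer–Wolfowitz probabilities, set

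$$G=\sum_x\pi_x\boldsymbol a_x\boldsymbol a_x^T+\eta I.$$

Choose $\eta>0$ so small that, at each of the finitely many test concentrations, a solution of Eq. (20) has $\boldsymbol\phi^TG\boldsymbol\phi\le2\epsilon^2$.

At a test concentration, minimize $\boldsymbol\phi^TG\boldsymbol\phi$ over all real $(u_1,\dots,u_m,\nu)$. The minimizer is unique, because $G$ is positive definite and $\boldsymbol\phi$ is an injective affine function of these variables. Call its last component $\hat\nu$. At the minimizer, Eq. (B2) and the Kiefer–Wolfowitz bound give

$$|\hat\nu-\mu|\le\max_x|r_x|\le\sqrt{2\Lambda}\,\epsilon\le\tfrac18.$$

By Eq. (B1), $\sigma(y^*)$ is the sign of $\hat\nu-\frac12$.

**Counting.** Apply Cramer's rule to the normal equations of this minimization. It expresses $\hat\nu-\frac12$ as a polynomial of degree at most $m+1\le\Lambda$ in the $\Lambda^2$ entries of $G$, divided by a positive determinant. This polynomial depends only on $d$, $m$ and $y^*$.

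Every admissible $\sigma$ is therefore a sign vector of one fixed list of $N/2$ polynomials. Since $\Lambda\ge6>2e$ and $\Lambda^2\le N/(4d)$, Warren's theorem bounds the number of such $\sigma$ by

$$(2eN/\Lambda)^{\Lambda^2}\le2^{d\Lambda^2}\le2^{N/4}.$$

There are $2^{N/2}$ functions $\sigma$ in total, which proves Theorem 5.
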